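\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm, 24cm}]{geometry}
\usepackage{mathrsfs,amssymb,longtable}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\mm}{\mathfrak m}
\newcommand{\pk}{\mathsf p}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mean}{mean}

\title[Sparse Mean-Field Control with a Small Budget]{Sparse Mean-Field Control with a Small Budget: Minimum Time and Almost Periodic Prices}
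\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a population of non-interacting agents with control-affine dynamics, whose total control effort is bounded by $\alpha$ at each instant. We prove that $\alpha$ times the minimum time to reach a closed set of measures converges as $\alpha\to0^+$, and we identify the limit. We assume that the uncontrolled future of the initial datum and the uncontrolled past of the target stay in a compact set, on which the system satisfies a local and a global controllability condition. The drift is locally Lipschitz with linear growth, and it may be dissipative, multistable or chaotic. The limit is given by an optimal transport problem in which the effort is charged at the least favourable almost periodic price. Under a rank condition, and for controls in the unit ball, the same limit is achieved by acting on a fraction $\alpha$ of the agents at a time. We compute the limit for oscillators and for a bistable opinion model, and we compare it with the least cumulative budget.
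\end{abstract}

\maketitle

\section{Introduction}
A controller facing a large population can seldom act on all of it at full strength. This is the motivation for sparse control of multi-agent systems and of their mean-field limits, see \cite{CFPT,FPR,CPRT} and the recent \cite{SDL}.

\par\medskip\par
In \cite{CMP}, Cavagnari, Marigonda and Piccoli describe the limitation by a budget. The distribution $\mu_t$ of the agents solves
\[\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)=f_0(x)+A(x)u(t,x),\qquad u(t,x)\in U,\]
and the \emph{effort} at time $t$ is $\theta(t)=\int|u(t,x)|\,d\mu_t(x)$, computed with the smallest control that generates $v_t$. They impose either the instantaneous bound $\theta\le\alpha$ or the cumulative bound $\int\theta\,dt\le\alpha$. For each of them they study optimal trajectories and a Hamilton-Jacobi-Bellman equation, with the minimum time function as the main example. They also point out the controller's choice between a weak action on everybody and a strong action on a few.

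\par\medskip\par
We ask how long a task takes when the instantaneous budget is small. A first guess is $b/\alpha$, where $b$ is the least cumulative budget for the same task: one keeps the cheapest strategy and serves the agents in turn. This guess fails for two reasons. While they wait, the agents drift, and may move to positions where they are more expensive to control. Moreover, the drift may keep them synchronized, so that all of them are cheap to control at the same moments and the budget is of little use in between.

\par\medskip\par
For a single agent, small controls are treated by averaging. Bombrun and Pomet \cite{BP} construct an averaged system when all the orbits of the drift are periodic, and the asymptotics of the minimum time for linear oscillators can be found in \cite{FO,Ov}. The cumulative cost for linear systems is studied in \cite{AK}. For general nonwandering drifts, Kryzhevich and Stepanov \cite{KS} prove controllability by arbitrarily small controls. In the space of measures, the minimum time is studied in \cite{CMNP} without a budget and in \cite{DMR} for controls localized in space. We know of no earlier result on its asymptotics under a shared budget.

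\par\medskip\par
In this paper we show that, for a population, the limit exists with no periodicity, recurrence or non-resonance assumption on the flow $\Phi_t$ of $f_0$. We work with a compact set $K$ which contains the uncontrolled future of the initial measure $\mu$ and the uncontrolled past of the final measure $\nu$. We assume that the system is controllable between points of $K$, and locally controllable along the set $\M$ which supports the invariant measures in $K$ (Definition \ref{def:standing}). Then the least instantaneous budget $a_T(\mu,\nu)$ that steers $\mu$ to $\nu$ in time $T$ satisfies
\begin{equation}\label{eq:intro}
T\,a_T(\mu,\nu)=\sup_{\lambda}\W_\lambda(\Phi_T\mu^+,\nu^-)+o(1),\qquad T\to+\infty.
\end{equation}
Here $\mu^+$ and $\nu^-$ are measures on $\M$ which shadow $\mu$ in the future and $\nu$ in the past. The \emph{price} $\lambda$ ranges over the nonnegative almost periodic functions of time with mean one, and $\W_\lambda$ is an optimal transport cost in which each agent pays $\int\lambda(t)|u(t)|\,dt$. The shadows account for the first obstruction above, and the price for the second. In particular, $Ta_T$ is asymptotically almost periodic in $T$, however irregular the drift is.

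\par\medskip\par
Under these assumptions, our main results are the following:
\begin{itemize}
\item formula \eqref{eq:intro} and, for measures on $\M$, its counterpart for the cumulative budget, which corresponds to $\lambda\equiv1$ (Theorem \ref{thm:peak});
\item the limit of $\alpha$ times the minimum time function of \cite{CMP} (Theorem \ref{thm:time});
\item the asymptotic optimality of acting on a fraction $\alpha$ of the agents at a time, if in addition a rank condition holds and $U$ is the unit ball (Theorem \ref{thm:few}).
\end{itemize}
The opposite strategy, a control of size $\alpha$ on everybody, may never reach the target (Section \ref{sec:appl}). As in \cite{CMP}, the agents do not interact, and mass located at one point may be split. We do not obtain rates of convergence.

\par\medskip\par
Several tools come from elsewhere. Our cost between points is a relative of the Mather barrier of Fathi and Pageault \cite{FP} and of the quasi-potential \cite{FW}, except that it keeps track of time. Barriers are used as transport costs in \cite{BB}. Relaxing an instantaneous budget to an averaged one, with a constant price, is Whittle's idea for restless bandits \cite{Wh}. The splitting of a flow into almost periodic and weakly mixing parts is used in a similar spirit for diffusions in \cite{CKRZ}.

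\par\medskip\par
Section \ref{sec:prelim} collects notation and quoted results, and Section \ref{sec:setting} states the problem. In Section \ref{sec:price} we study the limit cost, and in Section \ref{sec:main} we prove the main theorems. Section \ref{sec:cons} treats conservative drifts and Section \ref{sec:appl} an opinion model. Appendix \ref{sec:app} contains a controllability estimate.

\section{Preliminaries and notation}\label{sec:prelim}
For optimal transport, and in particular for the gluing of couplings, see \cite{AGS,Vil}.
{\small\begin{longtable}{ll}
$\PP(Y)$&Borel probability measures on $Y$, with the narrow topology;\\
$\|\mu-\nu\|$&the total variation norm $|\mu-\nu|(Y)$;\\
$W_1$&the Wasserstein distance of order one;\\
$r\sharp\mu$&the image of $\mu$ under $r$; we write $\Phi_t\mu$ for $\Phi_t\sharp\mu$;\\
$\chi_E$, $|E|$&the characteristic function and the Lebesgue measure of $E$;\\
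$\lambda^s$&the translate $\lambda(\cdot+s)$ of a function on $\R$;\\
$\mathbb P$, $\E$&probability and expectation.
\end{longtable}}

A bounded continuous function $\lambda:\R\to\R$ is \emph{almost periodic} if its \emph{hull} $H(\lambda)$, the uniform closure of its translates, is compact. The translations then preserve a probability measure with full support in $H(\lambda)$, the Haar measure. The averages of $\lambda$ over $[a,a+L]$ converge as $L\to+\infty$, uniformly in $a$, to a number $\mean\lambda$. This number is positive if $\lambda\ge0$ and $\lambda\not\equiv0$.

We use two classical theorems, see \cite[Chapter 2]{Kr} and \cite[Theorem 8.7]{Fu}.

\begin{theorem}[Koopman-von Neumann]\label{thm:KvN}
Let $\{V_t\}_{t\in\R}$ be a strongly continuous group of linear isometries of a Hilbert space. The vectors with relatively compact orbit form a closed invariant subspace $\mathcal H$. If $h\perp\mathcal H$, then $\frac1L\int_{-L}^L|\langle V_th,h\rangle|\,dt\to0$ as $L\to+\infty$.
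\end{theorem}

\begin{theorem}[Auslander-Ellis]\label{thm:AE}
Let $g$ be a continuous map of a compact metric space into itself. For every point $x$ there is a point $z$, belonging to a minimal set of $g$, such that $\liminf_{n}\mathrm{dist}(g^nx,g^nz)=0$.
\end{theorem}

Whenever we choose a point or a control as a function of random data, the choice is made from a Borel relation with nonempty sections between Polish spaces. It can therefore be made measurably, by the Jankov-von Neumann theorem \cite[Theorem 18.1]{Ke}.

\section{Setting of the problem and preliminary results}\label{sec:setting}

\begin{definition}[Standing assumptions]\label{def:standing}
Let $U\subset\R^m$ be compact and convex with $0\in U$, and set $R_U=\max_{u\in U}|u|$. Let $f_0,\dots,f_m:\R^d\to\R^d$ be locally Lipschitz with linear growth, and let $A=(f_1,\dots,f_m)$. Each agent obeys
\begin{equation}\label{eq:sys}
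\dot\gamma=f_0(\gamma)+A(\gamma)u,\qquad u(t)\in U.
\end{equation}
The state space is a closed set $X\subseteq\R^d$ which no solution of \eqref{eq:sys} leaves, forward or backward in time. Let $\Phi_t$ be the flow of $f_0$. We fix a compact set $K\subseteq X$ such that
\[K^\pm:=\{x:\,\Phi_{\pm t}x\in K\textrm{ for all }t\ge0\}\]
are nonempty. We denote by $\M$ the closure of the union of the supports of the $\Phi_t$-invariant measures in $\PP(K)$. We assume the following.
\begin{enumerate}
\item[$\boldsymbol{(H_1)}$] For every $\eps>0$ there is $\delta>0$ such that, if $z\in\M$, $x,y\in X$ and $|x-z|+|y-\Phi_1z|\le\delta$, then $x$ can be steered to $y$ in time $1$ with $\|u\|_\infty\le\eps$.
\item[$\boldsymbol{(H_2)}$] There is $S\ge1$ such that every point of $K$ can be steered to every point of $K$ in time exactly $S$.
\end{enumerate}
We set $C_0=SR_U$. Controlled trajectories are allowed to leave $K$.
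\end{definition}

These assumptions are in force throughout. If $X$ is compact and $K=X$, then $K^\pm=X$. The set $\M$ is compact and invariant. A convex combination of a dense sequence of invariant measures gives an invariant $\mm\in\PP(K)$ with support $\M$, which we fix.

In some statements we ask for the following \emph{rank condition}, which implies $\boldsymbol{(H_1)}$ by Lemma \ref{lem:rank}.
\begin{enumerate}
\item[$\boldsymbol{(H_3)}$] $X$ is a smooth submanifold, the fields $f_i$ are smooth and tangent to $X$, $0\in\mathrm{int}\,U$, and the vectors $\mathrm{ad}^k_{f_0}f_i(z)$, $k\ge0$, $1\le i\le m$, span $T_zX$ for every $z\in\M$.
\end{enumerate}

The admissible trajectories and the effort are those of \cite{CMP}.

\begin{definition}[Budgets and minimum time]
Let $\Psi(x,v)=\inf\{|u|:\,u\in U,\ f_0(x)+A(x)u=v\}$. An \emph{admissible trajectory} on $[0,T]$ is a narrowly continuous solution of $\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0$, where $v$ is Borel and $v_t(x)\in f_0(x)+A(x)U$. Its \emph{effort} is $\theta(t)=\int\Psi(x,v_t(x))\,d\mu_t$. For $\mu,\nu\in\PP(K)$ we set
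\[a_T(\mu,\nu)=\inf\|\theta\|_{L^\infty(0,T)},\qquad b_T(\mu,\nu)=\inf\|\theta\|_{L^1(0,T)},\]
where the infima are over admissible trajectories with $\mu_0=\mu$ and $\mu_T=\nu$. Given $\mathscr S\subseteq\PP(K)$, the \emph{minimum time} $\mathcal T_\alpha(\mu,\mathscr S)$ is the infimum of the $T$ for which some admissible trajectory has $\mu_0=\mu$, $\mu_T\in\mathscr S$ and $\theta\le\alpha$ a.e.
\end{definition}

It is convenient to label each uncontrolled motion by its position at time $0$.

\begin{definition}[Transfers and plans]
Let $x,y\in X$ and $I=[a,b]$. A \emph{transfer} from $x$ to $y$ with \emph{window} $I$ is a measurable $u:\R\to U$, vanishing outside $I$, which steers $\Phi_ax$ at time $a$ to $\Phi_by$ at time $b$.

A \emph{plan} from $\mu$ to $\nu$ with window $I$ is a random triple $(x,y,u)$ such that $x$ has law $\mu$, $y$ has law $\nu$, and $u$ is a transfer from $x$ to $y$ with window $I$. Its \emph{profile} is $t\mapsto\E|u(t)|$, and its \emph{peak} is the essential supremum of the profile. We denote by $\pk_I(\mu,\nu)$ the infimum of the peaks of such plans.
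\end{definition}

A window can always be enlarged, and transfers with successive windows can be concatenated. If $u$ is a transfer from $x$ to $y$, then $u(\cdot-s)$ is a transfer from $\Phi_{-s}x$ to $\Phi_{-s}y$. Hence, gluing plans for the first relation, for $a\le b\le c$ we have
\begin{equation}\label{eq:rules}
\pk_{[a,c]}(\mu,\sigma)\le\max\{\pk_{[a,b]}(\mu,\nu),\pk_{[b,c]}(\nu,\sigma)\},\qquad
\pk_{I+s}(\Phi_{-s}\mu,\Phi_{-s}\nu)=\pk_I(\mu,\nu).
\end{equation}

\begin{lemma}[Lagrangian description]\label{lem:equiv}
For $\mu,\nu\in\PP(K)$ we have $a_T(\mu,\nu)=\pk_{[0,T]}(\mu,\Phi_{-T}\nu)$. Moreover, $b_T(\mu,\nu)$ is the infimum of $\E\int|u|\,dt$ over the same plans.
\end{lemma}
\begin{proof}
By the superposition principle (\cite[Theorem 8.2.1]{AGS}, \cite[Section 3]{CMP}), an admissible trajectory is the family of time marginals of a random integral curve $\gamma$ of $v$. The control of least norm generating $\dot\gamma$ gives a plan with profile $\theta$.

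Conversely, let $\gamma$ be the random trajectory of a plan. The laws $\mu_t$ of $\gamma(t)$ solve the continuity equation with $v_t(x)=f_0(x)+A(x)\,\E[u(t)\,|\,\gamma(t)=x]$. This field is admissible since $U$ is convex, and $\theta(t)\le\E|u(t)|$ by Jensen's inequality.
\end{proof}

We use $\boldsymbol{(H_1)}$ only through the next lemma.

\begin{lemma}[Jumps]\label{lem:jump}
For every $\eps>0$ there is $\delta(\eps)>0$ with the following property. Let $x,y\in X$, at least one of them in $\M$, and let $|\Phi_sx-\Phi_sy|\le\delta(\eps)$ for some $s\in\R$. Then each of $[s,s+1]$ and $[s-1,s]$ is the window of a transfer from $x$ to $y$ with $\|u\|_\infty\le\eps$. We call such transfers \emph{$\eps$-jumps}.
\end{lemma}
\begin{proof}
We may take $s=0$. Let $z\in\{x,y\}\cap\M$. Apply $\boldsymbol{(H_1)}$ at $z$ to the points $x,\Phi_1y$, and at $\Phi_{-1}z$ to the points $\Phi_{-1}x,y$, using the uniform continuity of $\Phi_{\pm1}$ near $\M$.
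\end{proof}

\begin{definition}[Shadows]
A \emph{forward shadow} of $\mu\in\PP(K^+)$ is a measure $\mu^+\in\PP(\M)$ which has a coupling with $\mu$ concentrated on the pairs $(x,z)\in K^+\times\M$ such that
\[\liminf_{t\to+\infty}|\Phi_tx-\Phi_tz|=0.\]
A \emph{backward shadow} $\nu^-$ of $\nu\in\PP(K^-)$ is defined in the same way, with $t\to-\infty$.
\end{definition}

A measure on $\M$ is a shadow of itself. An agent attracted by an equilibrium is shadowed by that equilibrium. An agent attracted by a hyperbolic cycle is shadowed by its asymptotic phase.

\begin{lemma}[Existence of shadows]
Every $\mu\in\PP(K^+)$ has a forward shadow, and every $\nu\in\PP(K^-)$ has a backward shadow.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:AE} to $\Phi_1$ on $K^+$. A minimal set of $\Phi_1$ is the support of a $\Phi_1$-invariant measure $\tau$. It is therefore contained in the support of the invariant measure $\int_0^1\Phi_t\tau\,dt$, and so in $\M$. It remains to select $z$ measurably in $x$. The backward case is symmetric.
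\end{proof}

\section{Transport with almost periodic prices}\label{sec:price}

\begin{definition}[Prices and limit costs]
A \emph{price} is an almost periodic function $\lambda\ge0$ with $\mean\lambda=1$. We denote the set of prices by $\Lambda$. For $x,y\in\M$ and $\mu,\nu\in\PP(\M)$ we set
\begin{gather*}
D_\lambda(x,y)=\inf\left\{\int_\R\lambda(t)|u(t)|\,dt:\ u\textrm{ is a transfer from $x$ to $y$, with any window}\right\},\\
\W_\lambda(\mu,\nu)=\inf_\pi\int D_\lambda\,d\pi,\qquad \W_*(\mu,\nu)=\sup_{\lambda\in\Lambda}\W_\lambda(\mu,\nu),
\end{gather*}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. For $\lambda\equiv1$ we write $D$ and $\W$.
\end{definition}

These costs need not be symmetric. Translation in time gives
\begin{equation}\label{eq:cov}
D_{\lambda^s}(\Phi_sx,\Phi_sy)=D_\lambda(x,y).
\end{equation}
Thus $D$, $\W$ and $\W_*$ are invariant under the flow. The triangle inequality is not obvious, because a cheap transfer from $y$ to $z$ might only be available before a cheap transfer from $x$ to $y$. The next lemma excludes this, even when the points are not recurrent.

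\begin{lemma}[Postponement]\label{lem:post}
Let $x,y\in\M$, $\lambda\in\Lambda$ and $a\in\R$. The value $D_\lambda(x,y)$ does not change if the windows are required to lie in $[a,+\infty[$.
\end{lemma}
\begin{proof}
Let $u$ be a transfer from $x$ to $y$ with window $[-R,R]$. Fix $\eps>0$ and set $\delta=\delta(\eps)$. On the compact space $\M\times\M\times H(\lambda)$, with the maximum metric, the flow
\[\Theta_t(x',y',\lambda')=(\Phi_tx',\Phi_ty',(\lambda')^t)\]
preserves a probability measure with full support. Let $\xi=(x,y,\lambda)$, and let $O$ be the open neighbourhood of $\xi$ defined by
\[|\Phi_{-R}x'-\Phi_{-R}x|<\delta,\qquad|\Phi_Ry'-\Phi_Ry|<\delta,\qquad\|\lambda'-\lambda\|_\infty<\eps.\]
By compactness, there are an open set $V$ of diameter at most $\min\{\delta,\eps\}$ and times $t_k$ such that
\[t_1\ge\max\{a,R+2\},\qquad t_{k+1}\ge t_k+2t_1,\qquad\Theta_{t_k}\xi\in V\quad\textrm{for all }k\ge1.\]
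The open set $B=V\cap\Theta_{t_1}O$ is nonempty, so the sets $\Theta_{-t_k}B$ have the same positive measure, and two of them meet. We obtain $i<j$ and $\xi'=(x',y',\lambda')$ with $\Theta_{t_i}\xi',\Theta_{t_j}\xi'\in B$.

Set $s=t_j-t_1$. Then $\Theta_s\xi'\in O$, while at the times $t_i$ and $t_j$ the orbits of $\xi$ and $\xi'$ are both in $V$. In particular $\|\lambda'-\lambda\|_\infty\le\eps$, and so $\|\lambda^s-\lambda\|_\infty\le2\eps$. We concatenate five transfers
\[x\longrightarrow x'\longrightarrow\Phi_{-s}x\longrightarrow\Phi_{-s}y\longrightarrow y'\longrightarrow y\]
with the successive windows
\[[t_i,t_i+1],\quad[s-R-1,s-R],\quad[s-R,s+R],\quad[s+R,s+R+1],\quad[t_j,t_j+1].\]
The third one is $u(\cdot-s)$, and the other four are $\eps$-jumps. The total cost is at most $\int\lambda|u|\,dt+2\eps\|u\|_{L^1}+4\eps\|\lambda\|_\infty$, and $\eps$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:D}
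The following properties hold.
\begin{enumerate}
\item Each $D_\lambda$ vanishes on the diagonal, satisfies the triangle inequality, is continuous, and is bounded by $C_0$.
\item For all $\lambda\in\Lambda$ and $\eps>0$ there is $R\ge1$ such that every pair $x,y\in\M$ has a transfer with window $[0,R]$ and cost at most $D_\lambda(x,y)+\eps$. Hence every pair $\mu,\nu\in\PP(\M)$ has a plan with window $[0,R]$ whose profile $\theta$ satisfies
\begin{equation}\label{eq:plan}
\int\lambda\theta\,dt\le\W_\lambda(\mu,\nu)+\eps.
\end{equation}
\item For every $\eps>0$ there is $C_\eps>0$ such that $D_\lambda\le\eps+C_\eps D$ for all $\lambda\in\Lambda$.
\item $\W_\lambda$ and $\W_*$ satisfy the triangle inequality and are narrowly continuous, and
\begin{equation}\label{eq:mod}
\W\le\W_*\le\eps+C_\eps\W.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We prove (1). The triangle inequality follows by postponing the second transfer. Together with the bound
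\begin{equation}\label{eq:near}
D_\lambda(x,x')\le\eps\int_0^1\lambda\,dt\qquad\textrm{for }|x-x'|\le\delta(\eps),
\end{equation}
it gives continuity. By $\boldsymbol{(H_2)}$, $D_\lambda\le R_U\int_s^{s+S}\lambda\,dt$ for every $s$, and the mean in $s$ of the right-hand side is $C_0$.

We prove (2). By Lemma \ref{lem:post}, a given pair $(x,y)$ has an almost optimal transfer with some window $[1,b]$. Adding jumps in $[0,1]$ and $[b,b+1]$, we obtain almost optimal transfers for all pairs in a neighbourhood of $(x,y)$. Finitely many such neighbourhoods cover $\M\times\M$.

We prove (3). By compactness there is $c>0$ such that every pair with $D<c$ is within $\delta(\eps/4)$, in each component, of a pair with $D=0$. If $D(x,y)\ge c$, then $D_\lambda(x,y)\le C_0D(x,y)/c$. If $D(x,y)<c$, choose $s$ with $\int_0^1\lambda^s\,dt\le2$. By invariance $D(\Phi_sx,\Phi_sy)<c$, so $(\Phi_sx,\Phi_sy)$ is close to a pair $(x',y')$ with $D(x',y')=0$. Since $\lambda$ is bounded, also $D_{\lambda^s}(x',y')=0$. By \eqref{eq:cov} and \eqref{eq:near},
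\[D_\lambda(x,y)\le D_{\lambda^s}(\Phi_sx,x')+D_{\lambda^s}(y',\Phi_sy)\le\eps.\]

Finally, \eqref{eq:mod} follows from (3), and the triangle inequalities in (4) follow by gluing. If $\mu_n\to\mu$ narrowly, then $\W(\mu_n,\mu)$ and $\W(\mu,\mu_n)$ tend to $0$ by (1). The same holds for $\W_\lambda$ and $\W_*$ by \eqref{eq:mod}, and continuity follows.
\end{proof}

\begin{remark}\label{rem:H2}
If $K=\M$ is connected, then $\boldsymbol{(H_1)}$ implies $\boldsymbol{(H_2)}$. Indeed, Lemma \ref{lem:post}, the triangle inequality and \eqref{eq:near} do not use $\boldsymbol{(H_2)}$. They show that $D(x,y)+D(y,x)<+\infty$ is an equivalence relation with open classes. Thus $D$ is finite, and the proof of item (2) gives $\boldsymbol{(H_2)}$ with $S=R$.
\end{remark}

We now determine which prices are needed.

\begin{definition}[Clock group]
Let $Z$ be the compact metric space obtained as the quotient of $\M$ by the pseudometric $\bar D(x,y)=\max\{D(x,y),D(y,x)\}$. Each $\Phi_t$ induces an isometry $j(t)$ of $Z$. The \emph{clock group} $G$ is the closure of $j(\R)$ in the isometry group of $Z$. It is a compact abelian group, with Haar probability $dg$. We set $|g|=\max_{z\in Z}\bar D(gz,z)$.
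\end{definition}

\begin{proposition}[Relevant prices]\label{prop:clock}
Let $\mu,\nu\in\PP(\M)$. The map $t\mapsto\W_*(\Phi_t\mu,\nu)$ is almost periodic, and
\[\W_*(\mu,\nu)=\sup\left\{\W_{k\circ j}(\mu,\nu):\ k\in C^0(G),\ k\ge0,\ \int_Gk\,dg=1\right\}.\]
In particular, $\W_*=\W$ if $D(x,\Phi_tx)=0$ for all $x\in\M$ and $t\in\R$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:D}(4), $|\W_*(\Phi_{t+s}\mu,\nu)-\W_*(\Phi_t\mu,\nu)|\le\eps+C_\eps|j(s)|$ for every $\eps>0$. So $\W_*(\Phi_t\mu,\nu)$ is a uniformly continuous function of $j(t)$. For $k\in C^0(G)$, the function $k\circ j$ is almost periodic with mean $\int_Gk\,dg$. This gives the first assertion and the inequality $\ge$.

Let $\lambda\in\Lambda$ and $\eps>0$. If $|j(s)|\le\eps/C_\eps$, then Proposition \ref{prop:D}(3) and \eqref{eq:cov} give
\[D_{\lambda^s}(x,y)\ge D_{\lambda^s}(\Phi_sx,\Phi_sy)-4\eps=D_\lambda(x,y)-4\eps.\]
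Take a continuous probability density $k_0$ on $G$ supported in $\{|g|\le\eps/C_\eps\}$. Then $k(g)=\mean_s[k_0(j(s)g^{-1})\lambda(s)]$ is a continuous probability density, and $k(j(t))=\mean_s[k_0(j(s))\lambda^s(t)]$. For every transfer $u$ from $x$ to $y$ we get
\[\int k(j(t))|u(t)|\,dt=\mean_s\left[k_0(j(s))\int\lambda^s|u|\,dt\right]\ge D_\lambda(x,y)-4\eps.\]
Hence $\W_{k\circ j}\ge\W_\lambda-4\eps$. Under the last assumption in the statement, $G$ is trivial.
\end{proof}

\section{Small budget asymptotics}\label{sec:main}

\subsection{The lower bound}\

With a small budget, almost all agents move nearly freely until they meet their shadows. This leads to the following estimate.

\begin{proposition}\label{prop:lower}
Let $T_n\to+\infty$. Let $\mu_n,\nu_n\in\PP(K)$ converge narrowly to $\mu\in\PP(K^+)$ and $\nu\in\PP(K^-)$, and let $\mu^+$, $\nu^-$ be shadows of $\mu$, $\nu$. Then
\[\liminf_{n\to\infty}\left[T_n\,a_{T_n}(\mu_n,\nu_n)-\W_*(\Phi_{T_n}\mu^+,\nu^-)\right]\ge0.\]
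\end{proposition}
\begin{proof}
Passing to subsequences, we may assume that $T_na_{T_n}(\mu_n,\nu_n)\to\ell<+\infty$ and $\Phi_{-T_n}\nu^-\to\bar\nu$. By invariance and continuity, $\W_*(\Phi_{T_n}\mu^+,\nu^-)\to\W_*(\mu^+,\bar\nu)$. It is thus enough to show that $\W_\lambda(\mu^+,\bar\nu)\le\ell$ for each $\lambda\in\Lambda$.

By Lemma \ref{lem:equiv} there are random solutions $(\gamma_n,u_n)$ of \eqref{eq:sys} on $[0,T_n]$, with endpoint laws $\mu_n$ and $\nu_n$, such that $\E|u_n(t)|\le\alpha_n$ and $T_n\alpha_n\to\ell$. By gluing, we add random pairs $(x_n,z_n)$ and $(y_n,w_n)$, distributed according to the couplings which define $\mu^+$ and $\nu^-$, such that
\[\E|x_n-\gamma_n(0)|+\E|y_n-\gamma_n(T_n)|\to0.\]

Fix $\eps>0$ and set $\delta=\delta(\eps)$. There is $R$, independent of $n$, such that with probability at least $1-\eps$ one can find $r,r'\in[0,R]$ with
\[|\Phi_rx_n-\Phi_rz_n|\le\delta/2,\qquad|\Phi_{-r'}y_n-\Phi_{-r'}w_n|\le\delta/2.\]
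By Gronwall's inequality, with a constant $C$ depending on $R$ but not on $n$,
\begin{align*}
\sup_{0\le t\le R}|\gamma_n(t)-\Phi_tx_n|&\le C\Big(|\gamma_n(0)-x_n|+\int_0^R|u_n|\,dt\Big),\\
\sup_{0\le t\le R}|\gamma_n(T_n-t)-\Phi_{-t}y_n|&\le C\Big(|\gamma_n(T_n)-y_n|+\int_{T_n-R}^{T_n}|u_n|\,dt\Big).
\end{align*}
Both right-hand sides tend to $0$ in mean. So for large $n$, with probability at least $1-2\eps$,
\[|\gamma_n(r)-\Phi_rz_n|\le\delta,\qquad|\gamma_n(T_n-r')-\Phi_{-r'}w_n|\le\delta.\]
On this event we build a transfer from $z_n$ to $\Phi_{-T_n}w_n$: we jump onto $\gamma_n$ during $[r-1,r]$, use $u_n$ until time $T_n-r'$, and jump again. Outside this event we use $D_\lambda\le C_0$. Taking expectations,
\[\W_\lambda(\mu^+,\Phi_{-T_n}\nu^-)\le\alpha_n\int_0^{T_n}\lambda\,dt+2\eps\|\lambda\|_\infty+2\eps C_0.\]
We let $n\to\infty$ and then $\eps\to0^+$.
\end{proof}

\subsection{The upper bound}\

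We identify a density $h\in L^2(\mm)$ with the measure $h\mm$. Then $\Phi_th=h\circ\Phi_{-t}$ defines a strongly continuous group of isometries of $L^2(\mm)$. Let $\mathcal H$ be the subspace given by Theorem \ref{thm:KvN}, and let $\PP_{ap}$ be the set of probability densities in $\mathcal H$. The construction has three ingredients:
\begin{itemize}
\item errors which are small in total variation can be corrected with a small peak;
\item between elements of $\PP_{ap}$, a single plan can be repeated at suitable random times;
\item any initial measure can be brought into $\PP_{ap}$, close to its shadow, with a small peak.
\end{itemize}

\begin{lemma}[Correction]\label{lem:repair}
If $\mu,\nu\in\PP(\M)$ and $|I|\ge2S$, then $\pk_I(\mu,\nu)\le C_0\|\mu-\nu\|/|I|$.
\end{lemma}
\begin{proof}
Couple the measures so that $\mathbb P(x\ne y)=\|\mu-\nu\|/2$. Independently, draw $s$ uniformly in $[\min I,\max I-S]$. If $x\ne y$, use $\boldsymbol{(H_2)}$ in the window $[s,s+S]$. Otherwise set $u=0$. A given instant belongs to $[s,s+S]$ with probability at most $2S/|I|$.
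\end{proof}

\begin{lemma}[Scheduling]\label{lem:sched}
If $\rho,\sigma\in\PP_{ap}$, then
\[\limsup_{L\to+\infty}\ \sup_{a\in\R}\ L\,\pk_{[a,a+L]}(\rho,\sigma)\le\W_*(\rho,\sigma).\]
\end{lemma}
\begin{proof}
Set $w=\W_*(\rho,\sigma)$ and fix $\beta\in\,]0,1/2[$. The function
\[k(t)=c\left(\beta^2-\|\Phi_t\rho-\rho\|_{L^2(\mm)}-\|\Phi_t\sigma-\sigma\|_{L^2(\mm)}\right)_+\]
is even, almost periodic and positive at $0$. We choose $c>0$ so that $k\in\Lambda$. Then $H(k)\subseteq\Lambda$.

\smallskip
\emph{Step 1.} There is a plan from $\rho$ to $\sigma$, with some window $[0,R]$, whose profile $\theta$ satisfies
\begin{equation}\label{eq:flat}
\int_\R k(s)\theta(t-s)\,ds\le w+\beta^2\qquad\textrm{for all }t\in\R.
\end{equation}

To each plan from $\rho$ to $\sigma$ with window in $[0,+\infty[$ we associate the continuous function $\hat\theta(\lambda)=\int\lambda\theta\,dt$ on $H(k)$. Mixtures of plans are plans, so these functions form a convex set. Suppose that this set is disjoint from the open convex set $\{g\in C^0(H(k)):\max g<w+\beta^2\}$. A separating functional is then a positive measure. After normalization we get $\tau\in\PP(H(k))$ such that $\int\hat\theta\,d\tau\ge w+\beta^2$ for all these plans.

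On the other hand $\int\hat\theta\,d\tau=\int\bar\lambda\theta\,dt$, where the barycenter $\bar\lambda$ of $\tau$ is a price. Since $\W_{\bar\lambda}(\rho,\sigma)\le w$, this contradicts \eqref{eq:plan}. So some plan has $\max\hat\theta<w+\beta^2$. As $k$ is even, the left-hand side of \eqref{eq:flat} equals $\hat\theta(k^{-t})$.

\smallskip
\emph{Step 2.} Let $(x,y,u)$ be this plan, and let $J=[a+\beta L,\,a+L-\beta L-R]$. We have
\[\int_Jk\,ds=(1-2\beta+o(1))L,\]
uniformly in $a$. Independently of the plan, draw $s\in J$ with density proportional to $k$, and consider the delayed plan $(\Phi_{-s}x,\Phi_{-s}y,u(\cdot-s))$. It has window $[a+\beta L,a+L-\beta L]$, and by \eqref{eq:flat} its peak is at most $(w+\beta^2)/\int_Jk\,ds$.

Its marginals are averages of $\Phi_{-s}\rho$ and $\Phi_{-s}\sigma$ over times with $k(s)>0$. They are therefore within $\beta^2$ of $\rho$ and $\sigma$ in total variation. By Lemma \ref{lem:repair}, the two errors can be corrected in the two remaining intervals of length $\beta L$, with peak at most $C_0\beta/L$. By \eqref{eq:rules}, the upper limit in the statement is at most
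\[\max\left\{C_0\beta,\ \frac{w+\beta^2}{1-2\beta}\right\},\]
and we let $\beta\to0^+$.
\end{proof}

\begin{lemma}[Reduction to almost periodic densities]\label{lem:enter}
Let $L_n\to+\infty$ and $\eps>0$.
\begin{enumerate}
\item Let $\mu_n\in\PP(K^+)$, with forward shadows $\mu_n^+$. There is $\rho\in\PP_{ap}$ such that, along a subsequence, $L_n\pk_{[0,L_n]}(\mu_n,\rho)\le\eps$ and $\W(\rho,\mu_n^+)\le\eps$.
\item Let $\nu_n\in\PP(K^-)$, with backward shadows $\nu_n^-$. There is $\sigma\in\PP_{ap}$ such that, along a subsequence, $L_n\pk_{[-L_n,0]}(\sigma,\nu_n)\le\eps$ and $\W(\nu_n^-,\sigma)\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Time reversal preserves $\M$, $\PP_{ap}$, $\boldsymbol{(H_2)}$ and Lemma \ref{lem:jump}, and it exchanges the two statements. So we only prove (1). It suffices to obtain the bounds with $C\eps$ in place of $\eps$, where $C$ depends only on $S$ and $R_U$. Set $\delta=\delta(\eps)$.

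\smallskip
\emph{Step 1: one jump at a random time.} Let
\[F=\{x\in K:\,\mathrm{dist}(x,\M)\ge\delta/3\},\qquad q_n(s)=\Phi_s\mu_n(F).\]
Every limit point of $\frac1{L_n}\int_0^{L_n}\Phi_s\mu_n\,ds$ is an invariant measure in $\PP(K)$, so it vanishes on the closed set $F$. Hence $\frac1{L_n}\int_0^{L_n}q_n\,ds\to0$. For large $n$, the set
\[J_n=\{s\in[0,L_n/2-S]:\,q_n(s)\le\eps\}\]
thus has measure at least $L_n/3$.

Let $w_1,\dots,w_N\in\M$ be a $\delta/3$-net of $\M$. Let $h_i$ be the density of $\mm$ conditioned on the ball $B(w_i,\delta/3)$, and let $\iota(x)$ be the first index $i$ minimizing $|x-w_i|$. Draw $x$ with law $\mu_n$ and, independently, $s$ uniformly in $J_n$. Then draw $w$ with law $h_{\iota(\Phi_sx)}\mm$, and set $y=\Phi_{-s}w$.

If $\Phi_sx\notin F$, then $|\Phi_sx-\Phi_sy|\le\delta$, and we use an $\eps$-jump from $x$ to $y$ in $[s,s+1]$. Otherwise we use $\boldsymbol{(H_2)}$ in $[s,s+S]$. Conditionally on $s$, the profile is at most $(1+R_U)\eps\chi_{[s,s+S]}$. Denoting by $\rho_n$ the law of $y$, we obtain
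\begin{equation}\label{eq:enter1}
\pk_{[0,L_n/2]}(\mu_n,\rho_n)\le3S(1+R_U)\eps/L_n.
\end{equation}

Now attach to $x$ a point $z$, according to the coupling which defines $\mu_n^+$. If $\Phi_sx\notin F$, we can jump from $y$ to $x$ at time $s$, and from $x$ to $z$ at some later time. So $D(y,z)\le2\eps$ with probability at least $1-\eps$, and
\begin{equation}\label{eq:enter2}
\W(\rho_n,\mu_n^+)\le(2+C_0)\eps.
\end{equation}

\smallskip
\emph{Step 2: strong convergence of $\rho_n$.} With $c_{n,i}(s)=\mu_n\{x:\iota(\Phi_sx)=i\}\in[0,1]$, we have
\[\rho_n=\sum_{i=1}^N\frac1{|J_n|}\int_{J_n}c_{n,i}(s)\,\Phi_{-s}h_i\,ds.\]
Write $h_i=h_i'+h_i''$ with $h_i'\in\mathcal H$ and $h_i''\perp\mathcal H$. Expanding the square and using Theorem \ref{thm:KvN},
\[\left\|\frac1{|J_n|}\int_{J_n}c_{n,i}(s)\,\Phi_{-s}h_i''\,ds\right\|^2_{L^2(\mm)}\le\frac3{L_n}\int_{-L_n}^{L_n}|\langle\Phi_th_i'',h_i''\rangle|\,dt\to0.\]
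The contribution of $h_i'$ lies in the closed convex hull of $\{0\}\cup\{\Phi_th_i':t\in\R\}$, which is a compact subset of $\mathcal H$. Hence a subsequence of $\rho_n$ converges in $L^2(\mm)$, and so in total variation, to some $\rho\in\PP_{ap}$.

Along this subsequence, $L_n\pk_{[L_n/2,L_n]}(\rho_n,\rho)\to0$ by Lemma \ref{lem:repair}, and $\W(\rho,\rho_n)\to0$. We conclude by \eqref{eq:enter1} and \eqref{eq:enter2}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $T_n\to+\infty$, and let $\mu_n\in\PP(K^+)$, $\nu_n\in\PP(K^-)$ have shadows $\mu_n^+$, $\nu_n^-$. Then
\[\limsup_{n\to\infty}\left[T_n\,a_{T_n}(\mu_n,\nu_n)-\W_*(\Phi_{T_n}\mu_n^+,\nu_n^-)\right]\le0.\]
\end{proposition}
\begin{proof}
We may assume that $T_na_{T_n}(\mu_n,\nu_n)\to\ell\in[0,+\infty]$ and $\W_*(\mu_n^+,\Phi_{-T_n}\nu_n^-)\to w$. We must show that $\ell\le w$.

Fix $\beta\in\,]0,1/3[$ and set $L_n=\beta T_n$. By \eqref{eq:mod}, there is $\eps\in\,]0,\beta^2]$ such that $\W\le\eps$ implies $\W_*\le\beta$. Lemma \ref{lem:enter} gives $\rho,\sigma\in\PP_{ap}$ and a subsequence. Along a further subsequence, $\sigma_n=\Phi_{-T_n}\sigma$ converges in $L^2(\mm)$ to some $\bar\sigma\in\PP_{ap}$. By the triangle inequality and invariance,
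\[\W_*(\rho,\sigma_n)\le\W_*(\rho,\mu_n^+)+\W_*(\mu_n^+,\Phi_{-T_n}\nu_n^-)+\W_*(\nu_n^-,\sigma).\]
Hence $\W_*(\rho,\bar\sigma)\le w+2\beta$.

We concatenate four plans
\[\mu_n\longrightarrow\rho\longrightarrow\bar\sigma\longrightarrow\sigma_n\longrightarrow\Phi_{-T_n}\nu_n\]
on consecutive subintervals of $[0,T_n]$ of lengths $L_n$, $T_n-3L_n$, $L_n$, $L_n$. The first is given by Lemma \ref{lem:enter}(1), and the last by Lemma \ref{lem:enter}(2) after a translation by $T_n$. For both of them $T_n\pk\le\eps/\beta\le\beta$. The second is given by Lemma \ref{lem:sched}. The third is given by Lemma \ref{lem:repair}, and has $T_n\pk\to0$. By Lemma \ref{lem:equiv} and \eqref{eq:rules},
\[\ell\le\max\left\{\beta,\ \frac{w+2\beta}{1-3\beta}\right\},\]
and we let $\beta\to0^+$.
\end{proof}

\subsection{The two budgets and the minimum time function}\

\begin{theorem}[Least budgets]\label{thm:peak}
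In the setting of Definition \ref{def:standing}, let $\mu\in\PP(K^+)$ and $\nu\in\PP(K^-)$, with any shadows $\mu^+$ and $\nu^-$. Then, as $T\to+\infty$,
\[T\,a_T(\mu,\nu)=\W_*(\Phi_T\mu^+,\nu^-)+o(1).\]
Moreover, uniformly in $\mu,\nu\in\PP(\M)$,
\[T\,a_T(\mu,\nu)=\W_*(\Phi_T\mu,\nu)+o(1),\qquad b_T(\mu,\nu)=\W(\Phi_T\mu,\nu)+o(1).\]
\end{theorem}
\begin{proof}
The first formula follows from Propositions \ref{prop:lower} and \ref{prop:upper} with constant sequences.

To prove uniformity, by compactness it suffices to consider $T_n\to+\infty$, $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\PP(\M)$. We take each measure as its own shadow. By Proposition \ref{prop:D}(4) and invariance, $\W_*(\Phi_{T_n}\mu_n,\nu_n)-\W_*(\Phi_{T_n}\mu,\nu)\to0$, so the same two propositions apply.

Finally, Lemma \ref{lem:equiv} gives $b_T(\mu,\nu)\ge\W(\mu,\Phi_{-T}\nu)$. By \eqref{eq:plan} with $\lambda\equiv1$, the converse inequality holds up to $\eps$ for $T\ge R$, and $R$ does not depend on the measures.
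\end{proof}

An almost periodic function which tends to $0$ at $+\infty$ vanishes identically. Hence the function $t\mapsto\W_*(\Phi_t\mu^+,\nu^-)$ does not depend on the choice of the shadows.

\begin{theorem}[Minimum time]\label{thm:time}
In the setting of Definition \ref{def:standing}, let $\mu\in\PP(K^+)$, and let $\mathscr S\subseteq\PP(K^-)$ be nonempty and closed. Assume that $\Phi_t\mu\notin\mathscr S$ for all $t\ge0$. Then
\[\lim_{\alpha\to0^+}\alpha\,\mathcal T_\alpha(\mu,\mathscr S)=\inf_{\nu\in\mathscr S}\ \inf_{t\in\R}\ \W_*(\Phi_t\mu^+,\nu^-)\le C_0.\]
\end{theorem}
In the excluded case the target is reached without control, so $\mathcal T_\alpha$ is bounded.
\begin{proof}
Let $w$ denote the double infimum. It is at most $C_0$ by Proposition \ref{prop:D}(1).

\emph{Claim 1.} The upper limit is at most $w$.

Let $w<w'<w''$. For some $\nu\in\mathscr S$, the set of $T$ with $\W_*(\Phi_T\mu^+,\nu^-)<w'$ is nonempty. By almost periodicity, it meets every interval of some fixed length $L$. Choose such a $T$ in $[w''/\alpha,w''/\alpha+L]$. For small $\alpha$, Theorem \ref{thm:peak} gives $a_T(\mu,\nu)<w''/T\le\alpha$. Hence $\alpha\mathcal T_\alpha\le w''+\alpha L$.

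\emph{Claim 2.} The lower limit is at least $w$.

Let $\alpha_n\to0^+$ realize the lower limit. Take $T_n\le\mathcal T_{\alpha_n}+1$ and $\nu_n\in\mathscr S$ with $a_{T_n}(\mu,\nu_n)\le\alpha_n$. We may assume that $\nu_n\to\nu\in\mathscr S$. If a subsequence of $T_n$ had a finite limit $T$, Gronwall's inequality would give $W_1(\nu_n,\Phi_{T_n}\mu)\le C\alpha_n$ along it. Then $\Phi_T\mu=\nu\in\mathscr S$, which is excluded. Therefore $T_n\to+\infty$, and Proposition \ref{prop:lower} gives $\liminf_n\alpha_nT_n\ge w$.
\end{proof}

\subsection{Acting on few agents}\

The bound $\theta\le\alpha$ does not by itself force the control to vanish on most of the population. Define the \emph{active fraction} of a plan as $t\mapsto\mathbb P(u(t)\ne0)$. Let $a_T^0$ and $\mathcal T^0_\alpha$ be defined through plans, as in Lemma \ref{lem:equiv}, with the active fraction in place of the profile. Thus $\mathcal T^0_\alpha$ is the minimum time when at most a fraction $\alpha$ of the agents may be controlled at each instant.

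\begin{theorem}[Sparse strategies are asymptotically optimal]\label{thm:few}
Assume also that $\boldsymbol{(H_3)}$ holds and that $U$ is the closed unit ball. Then Theorems \ref{thm:peak} and \ref{thm:time} hold with $a_T^0$ and $\mathcal T_\alpha^0$ in place of $a_T$ and $\mathcal T_\alpha$, with the same right-hand sides.
\end{theorem}
\begin{proof}
Since $|u|\le\chi_{\{u\ne0\}}$, the lower bounds are inherited. Like the profile, the active fraction is linear under mixtures, commutes with translations, vanishes where the control does, and is bounded by $R_U=1$. The proof of Proposition \ref{prop:upper} uses only two further facts about the profile, which we now check for the active fraction.

The first is that the jumps leading to \eqref{eq:enter1} have profile at most $\eps$. After reducing $\delta$, we use the controls of Lemma \ref{lem:rank}, with $\tau$ independent and uniform in $[0,1]$. Each instant belongs to $E_\tau$ with probability $\eps$, so their active fraction is at most $\eps$.

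The second is \eqref{eq:plan}. Let $u$ be a transfer from $x\in\M$ to $y\in\M$ with window $[0,R]$. Set $u_k(t)=u(t)/|u(t)|$ if the fractional part of $kt$ is smaller than $|u(t)|$, and $u_k(t)=0$ otherwise. Then $\chi_{\{u_k\ne0\}}\rightharpoonup^*|u|$ in $L^\infty$. Indeed, this follows from periodic averaging if $|u|$ is a simple function, and in general by enclosing $|u|$ between simple functions. Multiplying by $u/|u|$, we get $u_k\rightharpoonup^*u$. Since \eqref{eq:sys} is affine in $u$, the endpoints converge to $\Phi_Ry$. For large $k$, Lemma \ref{lem:rank} corrects the endpoint during $[R,R+1]$, by a control which is active on a set of measure at most $\eps$. We obtain a transfer $\tilde u$ from $x$ to $y$, with window $[0,R+1]$, such that
\[\int\lambda\chi_{\{\tilde u\ne0\}}\,dt\le\int\lambda|u|\,dt+\eps(1+\|\lambda\|_\infty).\]
This gives \eqref{eq:plan} for the active fraction.

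So Proposition \ref{prop:upper} holds for $a_T^0$, and Claim 1 in the proof of Theorem \ref{thm:time} applies to $\mathcal T_\alpha^0$.
\end{proof}

\section{A special case: conservative drifts}\label{sec:cons}
When $\M$ is the whole state space, the prices can be eliminated by duality. For a Lipschitz function $\varphi$ on a compact manifold $X$, set
\[A_t(y)=d\Phi_t(y)^{-1}A(\Phi_ty),\qquad\ell_\varphi(t)=\operatorname*{ess\,sup}_{y\in X}|A_t(y)^*\nabla\varphi(y)|.\]
Thus $\ell_\varphi(t)$ is the Lipschitz constant of $\varphi\circ\Phi_{-t}$ in the controlled directions.

\begin{theorem}[Duality]\label{thm:KR}
Assume $\boldsymbol{(H_3)}$, and let $X=K=\M$ be a compact connected manifold, as happens if $f_0$ preserves a volume on it. Then, for $\mu,\nu\in\PP(X)$,
\begin{align*}
\W_*(\mu,\nu)&=\sup\left\{\int\varphi\,d(\nu-\mu):\ \varphi\textrm{ Lipschitz},\ \limsup_{T\to+\infty}\frac1T\int_0^T\ell_\varphi\,dt\le1\right\},\\
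\W(\mu,\nu)&=\sup\left\{\int\varphi\,d(\nu-\mu):\ \varphi\textrm{ Lipschitz},\ \sup_{t\in\R}\ell_\varphi(t)\le1\right\}.
\end{align*}
In particular, neither cost depends on $U$.
\end{theorem}
\begin{proof}
Assumption $\boldsymbol{(H_2)}$ holds by Remark \ref{rem:H2}. Along a transfer from $x$ to $y$, the curve $\xi(t)=\Phi_{-t}\gamma(t)$ joins $x$ to $y$ and solves $\dot\xi=A_t(\xi)u$. The generalized gradient of $\varphi$ is the convex hull of the limits of gradients taken outside any given null set \cite[Theorem 2.5.1]{Cl}. Hence $\frac d{dt}\varphi(\xi(t))\le\ell_\varphi(t)|u(t)|$ a.e., and
\[\varphi(y)-\varphi(x)\le\int\ell_\varphi|u|\,dt.\]
This gives the inequality $\ge$ for $\W$. It also gives $\int\varphi\,d(\nu-\mu)\le a_T(\mu,\Phi_T\nu)\int_0^T\ell_\varphi\,dt$. Since $Ta_T(\mu,\Phi_T\nu)\to\W_*(\mu,\nu)$ by the uniform statement in Theorem \ref{thm:peak}, the inequality $\ge$ for $\W_*$ follows.

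Conversely, let $\lambda\in\Lambda$. By Proposition \ref{prop:D}(1) and Kantorovich duality \cite[Chapter 5]{Vil}, there is $\varphi$ with $\varphi(y)-\varphi(x)\le D_\lambda(x,y)$ and $\int\varphi\,d(\nu-\mu)=\W_\lambda(\mu,\nu)$. By Lemma \ref{lem:rank}, $D_\lambda(x,y)\le C|x-y|$ near the diagonal, so $\varphi$ is Lipschitz. For $v\in U$, the control $v\chi_{[t,t+h]}$ transfers $y$ to $y+hA_t(y)v+o(h)$ at cost $h\lambda(t)|v|+o(h)$. So $\langle\nabla\varphi(y),A_t(y)v\rangle\le\lambda(t)|v|$ at every point of differentiability. As $0\in\mathrm{int}\,U$, we get $\ell_\varphi\le\lambda$, which proves both remaining inequalities.
\end{proof}

\begin{example}
No universal constant bounds $\W_*/\W$. Consider $\dot\vartheta=1+g(\vartheta)u$, $|u|\le1$, on the unit circle, with $g$ smooth and positive. Here $\ell_\varphi(t)=\|g(\cdot+t)\varphi'\|_\infty$, so $\W(\delta_0,\delta_h)=h/\max g$ for $0<h<\pi$. Take $\varphi'=1$ on $[0,h]$ and $\varphi'=-h/(2\pi-h)$ elsewhere. Then $\ell_\varphi\to g$ uniformly as $h\to0^+$, and therefore
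\[\liminf_{h\to0^+}\frac{\W_*(\delta_0,\delta_h)}{\W(\delta_0,\delta_h)}\ge\frac{\max g}{\mean g}.\]
\end{example}

We next consider, in $X=\R^2$ and for $\kappa\ge0$, the oscillators
\[\dot q=p,\qquad\dot p=-V'(q)+u,\qquad|u|\le1,\qquad V'(q)=q+\frac{\kappa q^3}{1+q^2},\quad V(0)=0.\]
Set $r(q,p)=\sqrt{p^2+2V(q)}$ and $K=\{r\le r_0\}$, with $r_0>0$ arbitrary. The flow preserves area, so $\M=K$. Condition $\boldsymbol{(H_3)}$ holds, and $\boldsymbol{(H_2)}$ follows by Remark \ref{rem:H2}.

\begin{proposition}[Oscillators]\label{prop:osc}
Let $\mu,\nu\in\PP(K)$.
\begin{enumerate}
\item Let $\kappa=0$. Then $\W=W_1$, while $\W_*(\mu,\nu)$ is the supremum of the optimal transport costs for $N(y-x)$, over the seminorms $N$ with average $1$ on the unit circle. In particular $W_1\le\W_*\le\frac\pi2W_1$, and
\[\lim_{\alpha\to0^+}\alpha\,\mathcal T_\alpha(\mu,\{\delta_0\})=\frac\pi2\max_{|\zeta|=1}\int|\langle\zeta,x\rangle|\,d\mu(x).\]
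\item Let $\kappa>0$. Then $\W_*(\mu,\nu)=\W(\mu,\nu)=W_1(r\sharp\mu,r\sharp\nu)$, and
\[\lim_{\alpha\to0^+}\alpha\,\mathcal T_\alpha(\mu,\{\delta_0\})=\int r\,d\mu.\]
\end{enumerate}
\end{proposition}
\begin{proof}
We prove (1). The vector $e(t)=\Phi_{-t}(0,1)$ runs uniformly over the unit circle, and $u$ is a transfer from $x$ to $y$ if and only if $\int eu\,dt=y-x$. By Proposition \ref{prop:clock}, only $2\pi$-periodic prices are needed. For such a price, $D_\lambda(x,y)=N_\lambda(y-x)$, where $N_\lambda$ is the seminorm
\[N_\lambda(\xi)=\inf\left\{\int_0^{2\pi}\lambda|v|\,dt:\ v\in L^\infty(0,2\pi),\ \int_0^{2\pi}ev\,dt=\xi\right\}.\]
Indeed, a transfer $u$ yields $v=\sum_{k\in\mathbb Z}u(\cdot+2k\pi)$, and $v$ yields a transfer by applying $v/n$ during $n$ periods, with $n$ large.

Concentrating $v$ near $t$ gives $N_\lambda(e(t))\le\lambda(t)$, so $N_\lambda$ has average at most $1$. Conversely, if $N$ has average $1$, then $\lambda=N\circ e$ is a price, and $N_\lambda\ge N$ by the triangle inequality. This proves the formula for $\W_*$, and shows that $N_1$ is the Euclidean norm.

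Every symmetric convex polygon is a sum of segments. By approximation, every seminorm in the plane has the form $N(x)=\int|\langle\zeta,x\rangle|\,d\tau(\zeta)$ for a positive measure $\tau$ on the unit circle. Its average is $1$ exactly when $\tau$ has mass $\pi/2$. The remaining assertions follow from this and from Theorem \ref{thm:time}.

\smallskip
We prove (2). Since $r\dot r=pu$ and $|p|\le r$, we have $D(x,y)\ge|r(x)-r(y)|$. The orbit of amplitude $a$ has period
\[4\int_0^1\left(2\int_s^1\frac{V'(a\sigma)}{a}\,d\sigma\right)^{-1/2}ds,\]
which is continuous and strictly decreasing in $a$.

Let $r(x)=r(y)>0$. Choose $x'\in K$ with $|x'-x|<\delta(\eps)$, whose period is incommensurable with that of $y$. Then $(\Phi_tx',\Phi_ty)$ comes arbitrarily close to $(x',x)$ at arbitrarily large times. So two $\eps$-jumps lead from $x$ to $x'$ and from $x'$ to $y$. Hence $D(x,y)=0$. It follows that $G$ is trivial, and that $D(x,y)=\Delta(r(x),r(y))$ for a continuous function $\Delta$ satisfying the triangle inequality.

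Starting from $(0,s)$, with $0<s<r_0$, the control $\pm1$ changes $r$ by $\pm h+o(h)$ in time $h$. So $\Delta(s,s')\le(1+o(1))|s'-s|$ as $s'\to s$. By the triangle inequality, the upper Dini derivatives of $\Delta(s_0,\cdot)$ in both directions are at most $1$. Thus $\Delta(s_0,s)\le|s-s_0|$, and we conclude by Proposition \ref{prop:clock} and Theorem \ref{thm:time}.
\end{proof}

\begin{remark}
For $\kappa=0$ and $\mu=\delta_x$ we recover the classical value $\frac\pi2|x|$ for a single oscillator, see \cite{Ov}. The value in (2) tends instead to $|x|$ as $\kappa\to0^+$, so the limit is discontinuous with respect to the drift. An arbitrarily small anharmonicity lets the controller desynchronize the population at no cost.
\end{remark}

\section{Application to a bistable opinion model}\label{sec:appl}
We consider a nonlinear variant of the advertising model of \cite[Section 8]{CMP}. The opinion $x\in\R$ of a voter obeys $\dot x=f_0(x)+u$ with $|u|\le1$, where $f_0$ is smooth with linear growth and equals $x-x^3$ on $[-2,2]$. Without advertising, opinions harden towards $\pm1$. We take $K=[-1,1]$, and the aim is to win half of the voters:
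\[\mathscr S=\{\nu\in\PP(K):\,\nu([1/2,1])\ge1/2\}.\]

\begin{proposition}
Let $\mu\in\PP(K)$ with $m_-:=\mu([-1,0[)>1/2$. Then
\[\lim_{\alpha\to0^+}\alpha\,\mathcal T_\alpha(\mu,\mathscr S)=\lim_{\alpha\to0^+}\alpha\,\mathcal T^0_\alpha(\mu,\mathscr S)=\Big(m_--\frac12\Big)c_*,\qquad c_*=\int_0^1\frac{dx}{1-x+x^3}.\]
If instead every voter is subject to $|u|\le\alpha$, then $\mathscr S$ cannot be reached for small $\alpha$.
\end{proposition}
\begin{proof}
Here $K^\pm=K$ and $\M=\{-1,0,1\}$. Condition $\boldsymbol{(H_3)}$ is clear, and $\boldsymbol{(H_2)}$ holds with $S=4$ because $|f_0|<1/2$ on $K$. The group $G$ is trivial, so $\W_*=\W$. We have $\mu^+=\mathrm{sgn}\sharp\mu$, while $\nu^-$ is obtained by moving to $0$ the mass that $\nu$ gives to $]-1,1[$. The uncontrolled evolution never meets $\mathscr S$, since $m_->1/2$.

Two jumps, through a small positive opinion, show that $D(0,1)=0$. The control $u=1$ gives $D(-1,0)\le c_*$. Let $\varphi'=1/(1+f_0)$ on $]-1,0[$ and $\varphi'=0$ elsewhere. On $]-1,0[$ we have $f_0\le0$, and so $f_0+u\le(1+f_0)|u|$. Thus $\frac d{dt}\varphi(\gamma)\le|u|$ along every trajectory, and $D(-1,0)=D(-1,1)=c_*$.

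Every $\nu\in\mathscr S$ has $\nu^-(\{-1\})\le1/2$, so $\W(\mu^+,\nu^-)\ge(m_--\frac12)c_*$. Equality holds for $\nu=\frac12(\delta_{-1}+\delta_1)$. The limits now follow from Theorems \ref{thm:time} and \ref{thm:few}.

Finally, choose $\eta\in\,]0,1[$ with $\mu([-1,-\eta])>1/2$. If $|u|\le\alpha<\eta-\eta^3$, no voter can cross $-\eta$ from the left.
\end{proof}

To leading order, the duration of the campaign depends on the number of opponents and not on how mild their opinions are. For $\mu=\delta_{-\eta}$ with $\eta$ small, a cumulative budget of order $\eta$ is enough, whereas $\alpha\mathcal T_\alpha\to c_*/2$ for every $\eta\in\,]0,1]$.

\appendix
\section{A controllability estimate}\label{sec:app}
The following is the usual linear test for local controllability, with uniform constants and a prescribed set of active times.

\begin{lemma}\label{lem:rank}
Assume $\boldsymbol{(H_3)}$, and let $\eps\in\,]0,1]$. There are $n\in\mathbb N$ and $C,\delta_0>0$ with the following property. Let $\tau\in[0,1]$, $z\in\M$ and $x,y\in X$, with $\varrho:=|x-z|+|y-\Phi_1z|\le\delta_0$. Then $x$ can be steered to $y$ in time $1$ by a control with $\|u\|_\infty\le C\varrho$ which vanishes outside
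\[E_\tau=\{t\in[0,1]:\,nt-\tau\in[0,\eps]+\mathbb Z\}.\]
\end{lemma}
\begin{proof}
Let $B_z(t)=d\Phi_1(z)\,d\Phi_t(z)^{-1}A(\Phi_tz)$. The columns of its $k$-th derivative at $t=0$ are $d\Phi_1(z)\,\mathrm{ad}^k_{f_0}f_i(z)$. By $\boldsymbol{(H_3)}$, the Gramian $Q_z=\int_0^1B_zB_z^*\,dt$ is positive definite on $T_{\Phi_1z}X$, and by compactness this holds uniformly in $z\in\M$.

The set $E_\tau$ meets each interval $[l/n,(l+1)/n]\subseteq[0,1]$ in measure $\eps/n$. Hence $Q_{z,\tau}=\int_{E_\tau}B_zB_z^*\,dt$ converges to $\eps Q_z$ as $n\to\infty$, uniformly in $z$ and $\tau$. We fix $n$ so that the $Q_{z,\tau}$ are uniformly invertible.

For small $\xi\in T_{\Phi_1z}X$, let $\mathcal E(x,\xi)\in X$ be the point reached from $x$ at time $1$ with the control $\chi_{E_\tau}B_z^*\xi$. Then $\mathcal E(z,0)=\Phi_1z$ and $\partial_\xi\mathcal E(z,0)=Q_{z,\tau}$. The first and second derivatives of $\mathcal E$ are bounded near $(z,0)$, uniformly in $z$ and $\tau$. The quantitative implicit function theorem, applied in finitely many charts covering $\M$, gives a solution of $\mathcal E(x,\xi)=y$ with $|\xi|\le C\varrho$ whenever $\varrho\le\delta_0$. For small $\delta_0$ the control takes values in $U$, since $0\in\mathrm{int}\,U$.
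\end{proof}

\end{document}
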